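# Information Cascades with Private Noise: A Sharp Memory Threshold for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the binary cascade model without a common database: each agent reads past actions through his own binary symmetric channel with error rate $\epsilon\in(0,1/2)$. We show that this noise, at any fixed level, can lead Bayesian agents with binary signals to learn the truth. The first $m$ agents read the whole history. Later agents read a window of the most recent actions, which stays at each even size $k\ge k_0$ for $T_k\ge 5^k$ agents. We take $k_0$, and then $m$, sufficiently large. In equilibrium, every later agent follows the majority of what he reads unless the margin is below a constant. For an explicit constant $\Gamma(\epsilon)$, the error probability tends to zero if $\limsup k^{-2}\log T_k>\Gamma(\epsilon)$, and it has a positive limit if $\limsup k^{-2}\log T_k<\Gamma(\epsilon)$. The critical window size for agent $n$ is thus $\sqrt{\log n/\Gamma(\epsilon)}$. With the same windows, learning fails if the noise is absent or is shared through a database. When all agents read the whole history, we show that the limiting error probability tends to zero as $\epsilon\to1/2$. Whether it equals zero for a fixed $\epsilon$ remains open.

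**Index Terms**

Bayesian Learning, Information Cascades, Herding, Private Noise, Simulated Annealing.

## I. Introduction

Suppose that customers decide one after another whether to buy an item, each using a private signal and the choices of earlier customers. When signals have bounded strength, rational customers may stop using them, and the population can settle on the wrong choice forever [1]–[3].

Le, Subramanian and Berry [4] asked whether observation errors can help. In their main model, each action is corrupted once and stored in a database that everyone reads. They found that welfare is not monotone in the error rate, but that wrong cascades remain. In [4, Sec. VII] they removed the database and gave each agent his own corrupted copy of the history. They showed by a four-agent example that a cascade can then break, and noted how quickly the Bayesian updates grow in complexity. They also proposed studying agents who see only part of the past.

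The example leaves the long run undecided, since noise that breaks wrong cascades also breaks correct ones. This paper shows that private noise treats the two very differently. Suppose agents read the last $k$ actions. To reverse a herd, a number of agents proportional to $k$ must each misread it. A fixed fraction of these misreadings are ties, which the reader settles by his own signal. A reversal therefore tests the herd against order $k$ fresh signals, and a wrong herd is reversed exponentially more often than a correct one. Learning results if the window grows slowly enough for reversals to keep occurring.

### A. Contributions

Our main result, Theorem 2, concerns the windows described in the abstract and in Definition 1.

First, we determine the form of the equilibrium. After the initial phase, Bayesian agents use monotone majority rules.

Second, we find the threshold between learning and permanent wrong herds. With $\theta=1-2\epsilon$, it is given by

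$$\Gamma(\epsilon)=\frac18-\frac14\log(1-\theta^2)-\frac{1+\theta^2}{16\,\theta}\log\frac{1+\theta}{1-\theta}. \tag{1}$$

Among our schedules, those with window size asymptotic to $\beta\sqrt{\log n}$, $\beta>0$, give learning if $\beta^2\Gamma<1$ and fail if $\beta^2\Gamma>1$. In the first case the error probability is $\exp(-\Theta(\sqrt{\log n}))$. The threshold does not depend on the signal quality. Private noise is essential, since the same windows never give learning with exact observations or with a common database (Proposition 1).

Third, we study the unmodified model of [4, Sec. VII], in which everyone reads the whole history. Actions converge in probability, and the limiting welfare approaches the full-information level as $\epsilon\to1/2$ (Theorem 1). Enough private noise is therefore better in the long run than no noise.

Section II states the model, and Section III studies the Bayesian updates. Section IV analyzes the Markov chain of windows, and Section V proves the threshold. Section VI treats other bounded signals, and Section VII concludes.

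### B. Related work

One line of work combines noisy observations with *unbounded* signals. Zhang et al. [5] study windows of actions that are flipped or erased when broadcast. Zhao [6] allows each agent his own garbling, including noisy windows, and characterizes learning. In both, learning comes from arbitrarily strong signals, which our agents lack. Private and shared errors are compared experimentally in [7].

A second line obtains learning from *bounded* signals by arranging a supply of informative actions. This can be done through unpersuasive random neighborhoods [8], agents who are made to reveal their signals [9], or a specially constructed deterministic network [10]. Noiseless observation of the most recent predecessors does not give learning [11], and Proposition 1 adapts the argument given there. To our knowledge, Theorem 2 is the first result in which a fixed binary symmetric channel turns this failure into learning.

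Several of our ideas have earlier sources. Learning through rare transitions whose rates depend on the hypothesis goes back to the designed finite-memory tests of Cover and Hellman [12], [13]. Selection among conventions by rare mistakes is due to [14], [15], and our divergence criterion parallels Hajek's criterion for simulated annealing [16]. In those works the transition rule is prescribed, whereas here it must be each agent's Bayesian best response. The convergence in Theorem 1 uses the imitation argument behind agreement theorems such as [17]. Its high-noise limit is related to word-of-mouth learning in a continuum of agents [18].

## II. Model

The value of an item is $V\in\{G,B\}$, each with probability $1/2$. Agents $n=1,2,\ldots$ choose $A_n\in\{Y,N\}$ in order. The correct action is $Y$ if $V=G$ and $N$ if $V=B$. Agent $n$ has a private signal that names the correct action with probability $p\in(1/2,1)$. Signals are independent given $V$. We write $\mathbb P_G$ and $\mathbb P_B$ for probabilities conditional on $V$.

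Agent $n$ has a commonly known window size $K_n\le n-1$. His *window* is

$$W_n=(A_{n-K_n},\ldots,A_{n-1}).$$

He sees only a *reading* of it, in which each entry is flipped with probability $\epsilon\in(0,1/2)$. Flips are independent across entries and across readers. The *margin* $z$ of a reading is its number of $Y$'s minus its number of $N$'s. We set

$$\theta=1-2\epsilon,\qquad \kappa=(1-\epsilon)/\epsilon .$$

Each agent maximizes his probability of being correct and, as in [4], follows his signal when indifferent. Let $\pi$ be the probability of $G$ given his reading. He then chooses $Y$ if $\pi>p$, chooses $N$ if $\pi<1-p$, and otherwise follows his signal. This determines the equilibrium recursively. By induction, it is symmetric under exchanging $(G,Y)$ with $(B,N)$. The error probability $e_n=\mathbb P_G(A_n=N)$ satisfies

$$1-e_n=E\max\{\pi,1-\pi,p\}. \tag{2}$$

The welfare studied in [4] equals $(1-2e_n)/4$. We say that *learning* occurs if $e_n\to0$.

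**Definition 1.** *A window schedule consists of an even integer $k_0$, an integer $m\ge k_0$, and integers $T_k\ge5^k$ for even $k\ge k_0$. Agents $n\le m$ have $K_n=n-1$. Then, for $k=k_0,k_0+2,\ldots$ in turn, a stage of $T_k$ agents has window size $k$, and the next agent has window size $k+1$. We also allow $T_{k_0}=\infty$, which gives a fixed window.*

Thus the history is cut once, after agent $m$, and $K_{n+1}\le K_n+1$ for all $n$. The stages have even sizes so that readings can be tied.

Logarithms are natural. Constants $c,C>0$ depend only on $p$ and $\epsilon$, and may change from line to line.

## III. Bayesian updates and herds

### A. The common database

We begin with the benchmark in which all readers see the same flips.

**Proposition 1.** *Suppose each action is recorded once with error rate $\epsilon\in[0,1/2)$, and agent $n$ sees the last $K_n$ records, where $K_{n+1}\le K_n+1$. Then for all $n$,*

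$$e_n\ge\frac{(1-p)^2}{p^2+(1-p)^2}.$$

*Proof.* Let $\lambda=p/(1-p)$. We show by induction that the likelihood ratio of the records seen by agent $n$ lies in $[\lambda^{-2},\lambda^2]$. If it lies in $[\lambda^{-1},\lambda]$, appending his record multiplies it by a factor in $[\lambda^{-1},\lambda]$. Otherwise he ignores his signal, and appending his record leaves it unchanged. Agent $n+1$ sees a part of this extended list, so his likelihood ratio is a weighted average of ratios in $[\lambda^{-2},\lambda^2]$. The bound follows from (2). □

### B. Private readings of the whole history

The next theorem describes the model of [4, Sec. VII]. It also governs the first $m$ agents of a window schedule.

**Theorem 1.** *Suppose $K_n=n-1$ for all $n$.*

1) *The sequence $e_n$ is non-increasing, and its limit satisfies $e_\infty(\epsilon)<1-p$.*
2) *There is a random action $A_\infty$ with $\mathbb P(A_n\ne A_\infty)\to0$.*
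3) *For fixed $p$, $e_\infty(\epsilon)\to0$ as $\epsilon\uparrow1/2$.*

*Proof.* Introduce an outsider who reads each action once through his own channel. Let $\mathcal F_n$ be generated by his readings of $A_1,\ldots,A_{n-1}$, and let $\pi_n=\mathbb P(V=G\mid\mathcal F_n)$. This bounded martingale converges almost surely and in $L^1$. Also, $\pi_n$ has the same law as agent $n$'s belief $\pi$.

1) The function in (2) is convex, so $e_n$ is non-increasing from $e_1=1-p$. If $e_n=1-p$ for all $n$, then $\pi_n\in[1-p,p]$ almost surely, so every agent follows his signal. The outsider then learns $V$ by the law of large numbers, a contradiction.

2) Let $M_n$ be the action favored by $\pi_n$, with $Y$ at a tie. Put

$$\pi_n^*=\max(\pi_n,1-\pi_n),\qquad t_n=\mathbb P(A_n\ne M_n\mid\mathcal F_n),\qquad c_n=\operatorname{Cov}(1_{V=G},1_{A_n=Y}\mid\mathcal F_n).$$

The conditional covariance of $1_{V=G}$ with the indicator that the outsider reads $A_n$ as $Y$ is $\theta c_n$. Hence $\theta E|c_n|\le E|\pi_{n+1}-\pi_n|\to0$.

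Given $\mathcal F_n$, agent $n$ is correct with probability $\pi_n^*-(2\pi_n^*-1)t_n+2c_n$. Comparing with (2) gives

$$E\big[(p-\pi_n^*)^++(2\pi_n^*-1)t_n\big]=2Ec_n\to0.$$

Therefore $\lim\pi_n^*\ge p$ almost surely and $Et_n\to0$. The first fact shows that $M_n$ converges almost surely, and we take $A_\infty$ to be its limit.

3) See Appendix A. □

### C. Majority rules

Define $\eta>0$ by $1-e_\infty(\epsilon)=p+4\eta$. Fix an integer $z_0\ge1$ with $\kappa^{-z_0}\le\eta$.

**Definition 2.** *A majority rule is a symmetric map from readings and signals to actions with the following properties.*

- *(M1) It chooses $Y$ if $z\ge z_0$ and $N$ if $z\le-z_0$.*
- *(M2) It follows the signal if $z=0$.*
- *(M3) Changing the signal, or an entry of the reading, from $N$ to $Y$ never changes the action from $Y$ to $N$.*

A window is *unanimous* if all its entries agree, and *mixed* otherwise. Let $j(w)$ be the smaller of the numbers of $Y$'s and $N$'s in $w$. Under $\mathbb P_G$, let $a_n$, $b_n$ and $\mu_n$ be the probabilities that $W_n$ is all $Y$, all $N$, and mixed. Put

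$$\Psi_n=E_G\big[\kappa^{j(W_n)}1\{W_n\text{ is mixed}\}\big]\ \ge\ \mu_n .$$

The weight $\kappa^{j}$ lets us control the posterior after every reading, including the very unlikely readings that drive reversals.

**Lemma 1.** *There is $\psi\in(0,\eta/4)$, depending only on $p$ and $\epsilon$, with the following property. If $a_n\ge p+2\eta$ and $\Psi_n\le\psi$ in equilibrium, then agent $n$ uses a majority rule.*

*Proof.* Fix a reading with margin $z$. Let $L_Y$ and $L_N$ be its probabilities given the two unanimous windows, and put

$$r=\frac{L_Y}{L_Y+L_N}=\frac{\kappa^z}{1+\kappa^z}.$$

Given a mixed window $w$, the probability of the reading is at most $\kappa^{j(w)}(L_Y+L_N)$. After division by $L_Y+L_N$, its probabilities under $G$ and $B$ are therefore

$$a_nr+b_n(1-r)+\delta_G\quad\text{and}\quad b_nr+a_n(1-r)+\delta_B,\qquad 0\le\delta_G,\delta_B\le\Psi_n.$$

Let $\alpha=a_n/(a_n+b_n)\ge p+2\eta$ and $\bar\pi(z)=\alpha r+(1-\alpha)(1-r)$. Since $a_n>1/2$, Bayes' rule gives $|\pi-\bar\pi(z)|\le2\Psi_n$.

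We have $\bar\pi(-z)=1-\bar\pi(z)$, and $\bar\pi(z)\ge\alpha-\kappa^{-z}\ge p+\eta$ for $z\ge z_0$. Since $2\alpha-1\ge2p-1$, there is also a constant $c_0>0$ with $\bar\pi(z+2)-\bar\pi(z)\ge c_0$ for $|z|\le z_0$.

Choose $\psi$ with $4\psi<\min\{\eta,c_0,p-1/2\}$. Then (M1) and (M2) hold. Changing an entry from $N$ to $Y$ raises $z$ by two. If $|z|\le z_0$, this strictly raises $\pi$. Otherwise (M1) rules out a change from $Y$ to $N$. Monotonicity in the signal is immediate, so (M3) holds. □

## IV. Markovian analysis of herds

In this section we fix a window schedule. The first $m$ agents play the equilibrium, and later agents use *arbitrary* majority rules. All bounds are uniform over these rules and over the schedule, and hold when $k_0$ is large enough. Section V shows that the equilibrium has this form.

Given $V$, the windows $(W_n)_{n>m}$ form a time-inhomogeneous Markov chain. Since $5^{k-2}\ge4^k$ for large $k$, Definition 1 gives the following.

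**Property 1.** *Let $n>m$ and $k=K_n$. At times after $m$ and within $4^k$ steps of $n$, all window sizes lie in $[k-2,k+2]$. If $n-4^k\le m$, then $k=k_0$.*

### A. The probability of dissent

For $x\in[0,1/2]$, define

$$\phi_x(t)=(1-x)\log(\cosh t-\theta\sinh t)+x\log(\cosh t+\theta\sinh t),\qquad I(x)=-\min_t\phi_x(t).$$

Appendix B verifies three facts. As $x$ goes from $0$ to $1/2$, the minimizer $t(x)$ decreases strictly from $\frac12\log\kappa$ to $0$. The function $I$ decreases strictly to $I(1/2)=0$. Finally,

$$\int_0^{1/2}I(x)\,dx=\Gamma(\epsilon). \tag{3}$$

**Lemma 2.** *Consider a majority rule and a window of size $k\ge k_0$ with $i\le k/2$ entries $N$. Let $d_V$ be the probability of choosing $N$ in state $V$.*

1) $d_G\le d_B\le\min\{2/3,\ \kappa^{z_0}e^{-kI(i/k)}\}$.
2) *If $k$ is even, then $d_B\ge e^{-kI(i/k)}/(2k+2)$.*
3) *If $k$ is even and $i\le k/4$, then $d_G\le\rho\,d_B$, where $\rho\in(0,1)$ depends only on $p$ and $\epsilon$.*

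*Proof.* By (M1)–(M3),

$$p\,\mathbb P(z=0)\le d_B\le\mathbb P(z<z_0),\qquad d_B-d_G\ge(2p-1)\mathbb P(z=0). \tag{4}$$

The margin is a sum of $k$ independent signs, each of variance $1-\theta^2$, and its mean is nonnegative. The Berry–Esseen theorem gives $\mathbb P(z<z_0)\le2/3$ for large $k$.

Let $x=i/k$ and $t=t(x)$, so that $Ee^{-tz}=e^{-kI(x)}$. Tilting the law of the reading by $e^{-tz}$ gives a product law $\tilde{\mathbb P}$ under which $z$ has mean zero, and

$$\mathbb P(z=h)=e^{-kI(x)}e^{th}\,\tilde{\mathbb P}(z=h). \tag{5}$$

Summing over $h<z_0$ completes part 1.

If a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value [19]. For even $k$, zero is therefore a most likely margin under $\tilde{\mathbb P}$. So $\tilde{\mathbb P}(z=0)\ge1/(k+1)$, which proves part 2. When $x\le1/4$, the same fact and (5) give

$$\mathbb P(z<z_0)\le\mathbb P(z=0)\sum_{h<z_0}e^{th}\le\frac{\kappa^{z_0}}{1-e^{-t(1/4)}}\,\mathbb P(z=0).$$

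Part 3 now follows from (4). □

By part 1 and symmetry, an action that fills at least half of the window is repeated with probability at least $1/3$. It then fills at least half of the next window. While sizes are at most $k+2$, any window thus becomes unanimous within $k+2$ steps with probability at least $3^{-k-2}$. Over $4^k$ such steps, from any starting window,

$$\mathbb P_V(\text{no window is unanimous})\le(1-3^{-k-2})^{\lfloor4^k/(k+2)\rfloor}\le e^{-k^2}. \tag{6}$$

In particular, unanimous windows occur infinitely often almost surely.

### B. Excursions from unanimity

Suppose $W_n$ is unanimous, and let $k=K_n$. The *excursion* from $n$ ends at the first time $\tau>n$ with a unanimous window. For $\xi\in(0,1/2)$, call it *$\xi$-large* if $\tau>n+k^4$, or if some window at a time in $(n,\tau]$ has at least $\xi k$ entries opposite to those of $W_n$.

**Lemma 3.** *Fix $\xi\in(0,1/2)$. For large $k$, in either state, the probability that the excursion is $\xi$-large is at most*

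$$\exp\Big(-k^2\int_0^\xi I(x)\,dx+O(k\log k)\Big).$$

*Proof.* By symmetry, let $W_n$ be all $Y$. Put $h=\lceil\xi k\rceil$ and $q_i=\kappa^{z_0}e^{-kI(i/k)}$. Later windows have size at least $k$. By Lemma 2, such a window with $i<h$ entries $N$ produces an $N$ with probability at most $q_i$.

Suppose the number of $N$'s in the window reaches $h$ by time $n+k^4$. Then there are times $s_0<\cdots<s_{h-1}$ in $[n,n+k^4)$ such that $W_{s_i}$ has $i$ entries $N$ and $A_{s_i}=N$. A union bound over these times gives probability at most

$$k^{4h}\prod_{i<h}q_i\le\exp\Big(-k^2\int_0^\xi I(x)\,dx+O(k\log k)\Big),$$

because $I$ is decreasing.

In any other $\xi$-large excursion, the number of $N$'s stays below $h$ through time $n+k^4$, and $\tau>n+k^4$. Each of $\lfloor k^4/(k+2)\rfloor$ disjoint blocks of $k+2$ actions must then contain an $N$. Given the past, a block does so while the count stays below $h$ with probability at most $(k+2)q_{h-1}\le1/2$. This case has probability at most $2^{-k^3/2}$. □

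**Lemma 4.** *For all $n>m$,*

$$\Psi_n\le e^{-cK_n}+\kappa^{k_0}\mu_{m+1}\,1\{n\le m+4^{k_0}\}.$$

*Proof.* Let $k=K_n$, and fix $\xi\in(0,1/2)$ with $\xi\log\kappa\le I(0)/2$. Suppose $W_n$ is mixed. Let $s$ be the last time in $[\max(m+1,n-4^k),n)$ with a unanimous window. There are three cases.

First, there may be no such $s$. If $n-4^k>m$, this has probability at most $e^{-k^2}$ by (6). Otherwise $k=k_0$ by Property 1, and the probability is at most $\mu_{m+1}$.

Second, the excursion from $s$ may be $\xi$-large. By Lemma 3 and a union bound over $s$, this has probability at most $4^ke^{-ck^2}$. In these two cases we bound the weight $\kappa^{j(W_n)}$ by $\kappa^k$.

In the remaining case, $j(W_n)<\xi k$, $n-s\le k^4$, and agent $s$ acted against a unanimous window. By Lemma 2, the contribution to $\Psi_n$ is at most

$$\kappa^{\xi k}\,k^4\,\kappa^{z_0}e^{-(k-2)I(0)}\le Ck^4e^{-kI(0)/2}.$$

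Adding the three contributions proves the lemma. □

### C. Reversals

Given that $W_n$ is all $Y$, let $f_n^V$ be the probability in state $V$ that the excursion from $n$ ends with an all-$N$ window. By symmetry, $f_n^G$ is the probability of reversing a correct herd, and $f_n^B$ is the probability of reversing a wrong one.

**Lemma 5.** *Let $n>m$ and $k=K_n$.*

1) *$f_n^B\le\exp(-\Gamma k^2+o(k^2))$ as $k\to\infty$.*
2) *If $K_{n+k}=k$, then $f_n^B\ge\exp(-\Gamma k^2-Ck\log k)$.*
3) $f_n^G\le e^{-ck}f_n^B$.

*Proof.* 1) A reversal is $\xi$-large for every $\xi<1/2$. Apply Lemma 3 and (3).

2) Here $k$ is even, and $k$ consecutive $N$'s produce a reversal. Lemma 2 and symmetry give

$$f_n^B\ge3^{-k/2}\prod_{i<k/2}\frac{e^{-kI(i/k)}}{2k+2}.$$

Since $I$ is decreasing, $\sum_{i<k/2}I(i/k)\le k\Gamma+I(0)$.

3) Let $\sigma$ be the first time after $n$ at which the window has $\lfloor k/4\rfloor$ entries $N$. A reversal requires $\sigma<\tau$. We compare the two states before and after $\sigma$.

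Fix a possible path $A_n,\ldots,A_{\sigma-1}$ with $\sigma<\tau$. It starts with $N$ and contains some number $D\ge\lfloor k/4\rfloor$ of $N$'s. Consider the ratio of its probability under $G$ to its probability under $B$.

By Lemma 2, each $N$ contributes a factor at most $1$, and at most $\rho$ if the agent's window size is even. Any two agents with odd window sizes are separated by a whole stage. If both lie on the path, that stage contains an $N$, because the excursion has not ended. Hence at least $(D-1)/2$ of the $N$'s contribute a factor at most $\rho$.

An $N$ at time $s$ is followed on the path by at most $K_s+2$ consecutive $Y$'s. Together these contribute at most

$$\big(1-\kappa^{z_0}e^{-K_sI(1/4)}\big)^{-(K_s+2)}\le\rho^{-1/4}$$

when $k_0$ is large. The ratio for the whole path is thus at most $\rho^{D/4-1/2}\le e^{-ck}$.

By (M3), the probability of choosing $Y$ is non-decreasing in the entries of the window, and is at least as large under $G$ as under $B$. Starting from the same $W_\sigma$, we can therefore couple the two chains so that each $N$ in the $G$-chain is also an $N$ in the $B$-chain. If the $G$-chain reaches all $N$ before all $Y$, so does the $B$-chain. The probability of completing the reversal is thus no larger under $G$. Summing over paths proves part 3. □

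## V. When does noise lead to learning?

**Theorem 2.** *Fix $p\in(1/2,1)$ and $\epsilon\in(0,1/2)$. There is $k_*$ such that, for every even $k_0\ge k_*$ and every $m\ge m_*(p,\epsilon,k_0)$, the equilibrium under any window schedule with these $k_0$ and $m$ has the following properties.*

1) *Every agent $n>m$ uses a majority rule.*
2) *If $\limsup_k k^{-2}\log T_k>\Gamma(\epsilon)$, then $e_n\to0$.*
3) *If $\limsup_k k^{-2}\log T_k<\Gamma(\epsilon)$, then $e_n$ has a positive limit. With positive probability, all unanimous windows from some time on are wrong.*
4) *If $k^{-2}\log T_k\to\gamma\in(\Gamma(\epsilon),\infty)$, then $K_n\sim\sqrt{\log n/\gamma}$ and $e_n=\exp(-\Theta(\sqrt{\log n}))$.*
5) *For a fixed window, $\epsilon^{k_0}\le\liminf e_n\le\limsup e_n\le e^{-ck_0}$.*

*Parts 2–4 concern schedules in which every stage is finite.*

*Proof.* We first let the agents after $m$ use arbitrary majority rules. Let $F_n$ be the action that fills the first unanimous window at or after time $n$, and put $x_n=\mathbb P_G(F_n=N)$. Then $x_n-\mu_n\le b_n\le x_n$.

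We have $F_{n+1}\ne F_n$ exactly when $W_n$ is unanimous and its excursion is a reversal. Therefore

$$x_{n+1}=x_n+a_nf_n^G-b_nf_n^B.$$

Write $f_n=f_n^B$ and $\zeta_n=\Psi_n+e^{-cK_n}$, with $c$ small enough for both Lemmas 4 and 5. Part 3 of Lemma 5 gives

$$(1-f_n)x_n\le x_{n+1}\le(1-f_n)x_n+f_n\zeta_n. \tag{7}$$

Also, $A_n\ne F_n$ only if $W_n$ is mixed or agent $n$ acts against a unanimous window. Hence

$$|e_n-x_n|\le\mu_n+\kappa^{z_0}e^{-K_nI(0)}. \tag{8}$$

1) Choose $k_*\ge z_0$ so that Section IV applies and $e^{-ck_*}\le\psi/2$. For fixed $k_0$, Theorem 1 gives $\mu_{m+1}\to0$ and $a_{m+1}\to p+4\eta$ as $m\to\infty$. Choose $m_*$ so that, for $m\ge m_*$,

$$\kappa^{k_0}\mu_{m+1}\le\psi/2,\qquad a_{m+1}\ge p+3\eta.$$

Lemma 4 then gives $\Psi_n\le\psi$ and $\zeta_n\le\eta$ for all $n>m$. Both $x_{m+1}$ and $\eta$ are at most $1-p-3\eta$, so (7) gives $x_n\le1-p-3\eta$ for all $n>m$. It follows that

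$$a_n\ge1-x_n-\mu_n\ge p+2\eta.$$

Thus the two inequalities required by Lemma 1 hold at all times $n>m$, under every profile of majority rules.

Now suppose that agents $m+1,\ldots,n-1$ use majority rules in equilibrium. Complete this profile by letting agents from $n$ on follow the sign of the margin, with ties settled by the signal. This does not affect the law of $W_n$. The two inequalities therefore hold in equilibrium at time $n$, and Lemma 1 shows that agent $n$ uses a majority rule. Part 1 follows by induction, so (7), (8) and Section IV apply to the equilibrium.

When all stages are finite, $K_n\to\infty$. Lemma 4 and (8) then give $\zeta_n\to0$ and $e_n-x_n\to0$.

2) By part 2 of Lemma 5, the sum of $f_n$ over the stage of size $k$ is at least

$$(T_k-k)\exp(-\Gamma k^2-Ck\log k). \tag{9}$$

Hence $\sum f_n=\infty$. Iterating (7) from any time $s>m$ gives

$$x_n\le\prod_{t=s}^{n-1}(1-f_t)+\sup_{t\ge s}\zeta_t. \tag{10}$$

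Letting $n\to\infty$ and then $s\to\infty$ shows that $x_n\to0$.

3) By part 1 of Lemma 5, $\sum f_n<\infty$. The expected number of reversals is at most this sum, so $F_n$ converges almost surely. Since $f_n\le2/3$, (7) gives

$$\lim x_n\ge b_{m+1}\prod_{n>m}(1-f_n),$$

and the product is positive. Every agent has a reading with $\pi\le1/2$, and this reading is possible after any history. Together with signal $N$, it makes him choose $N$. So $b_{m+1}>0$, which proves both claims.

4) If $K_n\in\{k,k+1\}$ with $k>k_0$ even, then $T_{k-2}\le n\le m+\sum_{k'\le k}(T_{k'}+1)$. This gives $\log n\sim\gamma K_n^2$. Apply (10) with $s$ the start of the stage of size $k-2$. For large $k$, (9) makes the product at most $e^{-k}$, and Lemma 4 makes the supremum at most $Ce^{-ck}$. By (8), $e_n\le Ce^{-cK_n}$. Conversely, an all-$N$ reading has probability at least $\epsilon^{K_n}$ and leads to $N$. So $e_n\ge\epsilon^{K_n}$.

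5) Here $f_n$ is bounded away from zero. Lemma 4, (8) and (10) give the upper bound, after decreasing $c$ and increasing $k_*$ if needed. The lower bound is as in part 4. □

The proof separates the roles of the two parameters. The error rate sets the leading cost $\Gamma k^2$ of a reversal, and so decides whether reversals continue. The signals affect only a lower-order term, which decides the direction that reversals favor.

## VI. Other bounded signals

The threshold extends beyond binary signals if the process starts with finitely many "guinea pigs," agents who act on their signals alone [4], [20].

**Proposition 2.** *Suppose the belief in $G$ induced by a signal lies in $[1-p,p]$ and is not almost surely $1/2$. Suppose its law under $B$ is the law of one minus the belief under $G$, and let indifferent agents toss a fair coin. Modify the schedule so that the first $m-k_0$ agents read nothing. Then parts 2–5 of Theorem 2 hold with the same $\Gamma(\epsilon)$. The other constants may depend on the signal law.*

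*Proof.* The last $k_0$ of the first $m$ agents read all the guinea pigs. By the law of large numbers, $a_{m+1}\to1$ and $\mu_{m+1}\to0$ as $m\to\infty$. This replaces Theorem 1, with $\eta=(1-p)/4$.

Order signals by their beliefs, which are stochastically larger under $G$. The proof of Lemma 1 then gives (M1) and (M3), for each outcome of the coin.

Let $p_0>1/2$ be the accuracy of acting on a signal alone. After a reading with $z=0$, the agent has $|\pi-1/2|\le2\psi$ and is correct with probability at least $p_0$. His probability of choosing $N$ is therefore larger under $B$ than under $G$ by at least $2p_0-1-4\psi$. For small $\psi$, this gives (4) with different positive constants, and (4) was the only use of (M2). The remaining proofs change only in their constants. □

## VII. Conclusions and future work

Without a common database, observation errors can remove wrong herds. For the window schedules of Theorem 2, Bayesian agents use majority rules, and their private misreadings reverse wrong herds exponentially more often than correct ones. The boundary between learning and failure lies at window size $\sqrt{\log n/\Gamma(\epsilon)}$. The same errors, when shared through a database, never produce learning.

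Our proof uses the initial phase and the single cut of the history to reach near-unanimity. We have not shown that a window growing from size one reaches the same regime. We have also not decided the critical case $\limsup k^{-2}\log T_k=\Gamma$, or treated stages shorter than $5^k$. In particular, when everyone reads the whole history, it remains open whether $e_\infty(\epsilon)$ is positive for each fixed $\epsilon$.

## Appendix A: Proof of part 3 of Theorem 1

Write $Y=1$ and $N=-1$, and work under $\mathbb P_G$. Put

$$\bar A_j=EA_j\ge2p-1,\qquad X_j=E[A_j\mid A_1,\ldots,A_{j-1}].$$

Fix $T\ge1$, let $\theta\le1/2$, and set $M=\lfloor T/\theta^2\rfloor$. We first show that $X_n$ is nearly deterministic for $n\le M$.

Let $g(o)\in[-1,1]$ be agent $n$'s expected action given reading $o$. Let $Q$ be the product law on readings with means $\theta\bar A_j$. The martingale expansion of $g$ under $Q$ is

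$$g(o)=E_Qg+\sum_{j<n}h_j(o_1,\ldots,o_{j-1})(o_j-\theta\bar A_j),\qquad\sum_jE_Qh_j^2\le\frac1{1-\theta^2}\le2.$$

Given the actions, the reading has the product law $Q_A$ with means $\theta A_j$. Therefore

$$X_n=E_Qg+\theta\sum_{j<n}D_j(A_j-\bar A_j),$$

where $D_j=E_{Q_A}h_j$ depends only on $A_1,\ldots,A_{j-1}$. Moreover,

$$E_Q\Big(\frac{dQ_A}{dQ}\Big)^2=\prod_{j<n}\Big(1+\frac{\theta^2(A_j-\bar A_j)^2}{1-\theta^2\bar A_j^2}\Big)\le e^{6T}.$$

The Cauchy–Schwarz inequality gives $\sum_jD_j^2\le H:=2e^{6T}$ for every history.

Split $A_j-\bar A_j$ into the martingale difference $A_j-X_j$ and the remainder $X_j-\bar A_j$. Using orthogonality for the first sum and Cauchy–Schwarz for the second,

$$\operatorname{Var}X_n\le2H\theta^2\Big(1+\sum_{j<n}\operatorname{Var}X_j\Big).$$

By induction, $\operatorname{Var}X_n\le v:=2H\theta^2e^{2HT}$ for all $n\le M$. For fixed $T$, $v\to0$ as $\theta\to0$.

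Let $z=\sum_{j\le M}O_j$ be the margin read by agent $M+1$. Its mean is at least $(2p-1)\theta M$, and

$$z-Ez=\sum_{j\le M}(O_j-\theta X_j)+\theta\sum_{j\le M}(X_j-\bar A_j).$$

The first sum has martingale increments of variance at most one. Hence $\operatorname{Var}z\le2M+2\theta^2M^2v$. The agent does at least as well as by following the sign of $z$. By symmetry and Chebyshev's inequality,

$$e_\infty(\epsilon)\le e_{M+1}\le\mathbb P_G(z\le0)\le\frac{2}{(2p-1)^2}\Big(\frac1{\theta^2M}+v\Big).$$

Let $\theta\to0$ and then $T\to\infty$. □

## Appendix B: The rate function and the constant $\Gamma$

The function $\phi_x$ is strictly convex. With $u=\tanh t$, the equation $\phi_x'(t)=0$ becomes

$$1-2x=\frac{(1-\theta^2)u}{\theta(1-u^2)},\qquad\text{that is,}\qquad x=x(u):=\frac{(\theta-u)(1+\theta u)}{2\theta(1-u^2)}.$$

As $x$ goes from $0$ to $1/2$, $u$ decreases strictly from $\theta$ to $0$. Thus $t(x)$ decreases from $\frac12\log\kappa$ to $0$, and $I(1/2)=0$. By the envelope theorem, $I'(x)=-J(u)$, where

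$$J(u)=\log\frac{1+\theta u}{1-\theta u}.$$

So $I$ is strictly decreasing. Integrating by parts twice,

$$\int_0^{1/2}I(x)\,dx=\frac12\int_0^\theta x(u)^2J'(u)\,du=\frac1{4\theta}\int_0^\theta\frac{(\theta-u)^2(1+\theta u)}{(1-u^2)^2(1-\theta u)}\,du.$$

The last integrand equals

$$\frac{2\theta^2}{1-\theta u}+\frac{1-\theta^2}{4}\Big(\frac1{(1-u)^2}+\frac1{(1+u)^2}\Big)-\frac{1+4\theta+\theta^2}{4(1-u)}-\frac{1-4\theta+\theta^2}{4(1+u)}.$$

Its integral over $[0,\theta]$ is

$$\frac\theta2-\theta\log(1-\theta^2)-\frac{1+\theta^2}4\log\frac{1+\theta}{1-\theta}.$$

Dividing by $4\theta$ gives (1) and proves (3). □
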